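# Exact scenario groupings for convex chance-constrained stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Scenario grouping relaxes a chance-constrained program by counting violated groups of scenarios in place of violated scenarios. We ask how many groups are needed to preserve the optimal value. Suppose that the scenarios are equiprobable, the constraint sets are compact and convex, the number $n\ge 3$ of variables is fixed, and $k$ scenarios may be violated. We show that the worst-case answer has order $k^{(n-1)^2/(2n-3)}$, up to a factor $\sqrt{\log k}$, however many scenarios there are. The upper bound holds for every grouping that preserves the optimal value and admits no further merge that does so. If scenarios are deleted instead of grouped, the worst-case number that must be kept has order exactly $k^{n-1}$. This second result improves the bound of order $k^n$ in the Helly theorem with tolerance of Montejano and Oliveros to the optimal order.

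**Mathematics Subject Classification** 90C15 · 90C25 · 52A35

## 1 Introduction

Our subject is the chance-constrained stochastic program (CCSP)

$$
v^*=\min\Big\{c^\top x:\ x\in S,\ \sum_{i\in\mathcal N}p_i\,\mathbb I(x\in X^i)\ge 1-\epsilon\Big\}, \tag{1}
$$

with scenario set $\mathcal N=\{1,\dots,N\}$. Three assumptions are in force: (i) $p_i=1/N$ for all $i$; (ii) $S\subseteq\mathbb R^n$ and the sets $X^i\subseteq S$ are compact and convex; (iii) problem (1) is feasible. Put $k=\lfloor\epsilon N\rfloor$, and let

$$V(x)=\{i\in\mathcal N:\ x\notin X^i\}$$

be the set of scenarios violated by $x$. The chance constraint then reads $|V(x)|\le k$.

Ahmed, Luedtke, Song and Xie [1, Sect. 2.3] introduced a relaxation based on a partition $\mathcal P$ of $\mathcal N$ into groups. Under assumption (i) it is

$$
v^G(\mathcal P)=\min\big\{c^\top x:\ x\in S,\ V(x)\text{ meets at most }k\text{ groups of }\mathcal P\big\}. \tag{2}
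$$

This is again a CCSP, with one binary variable per group. We call $\mathcal P$ *exact* if $v^G(\mathcal P)=v^*$. The partition into singletons is exact, and we ask how small an exact partition can be made. Let $\operatorname{grp}(n,k)$ be the supremum, over all instances with the given $n$ and $k$, of the least number of groups in an exact partition.

The natural benchmark is to delete scenarios. We call a subset $J\subseteq\mathcal N$ *exact* if

$$
\min\big\{c^\top x:\ x\in S,\ |V(x)\cap J|\le k\big\}=v^*,
$$

and we let $\operatorname{sub}(n,k)$ be the corresponding supremum of the least size of an exact subset. A nonempty exact subset gives an exact partition of the same size, since the other scenarios can be distributed arbitrarily among its singletons.

The choice of groups was raised as a topic for future work in [1]. Deng et al. [3] optimize the groups for the quantile bound. Roland, Forel and Vidal [7] refine and merge groups adaptively, and obtain an optimal solution after finitely many steps. For two-stage linear programs with simple recourse, Song and Luedtke [8] show that there is an exact partition whose size does not depend on $N$. For CCSPs, the only such bound that we know comes from discrete geometry. Montejano and Oliveros [6] proved that a finite family of convex sets in $\mathbb R^n$ has a point in all but at most $k$ of its members, provided that this is true of every subfamily up to a certain size. That size has order $k^n$ for fixed $n$ [10]. Applying their theorem to the sets $X^i\cap\{x:c^\top x<v^*\}$ bounds both $\operatorname{sub}(n,k)$ and $\operatorname{grp}(n,k)$ by $O(k^n)$.

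We determine both exponents. For every fixed $n\ge3$,

$$
\operatorname{sub}(n,k)=\Theta(k^{n-1}),\qquad
\Omega(k^{\gamma_n})\le \operatorname{grp}(n,k)\le O\big(k^{\gamma_n}\sqrt{\log k}\big), \tag{3}
$$

where

$$
\gamma_n=\frac{(n-1)^2}{2n-3}=\frac n2-\frac14+\frac1{8n-12}.
$$

Here and below, asymptotic notation refers to $k\to\infty$, and its constants depend only on $n$. Thus grouping nearly halves the exponent that deletion can achieve. For $n=3,4,5$, deletion has exponents $2,3,4$, and grouping has exponents $4/3,\ 9/5,\ 16/7$. Both lower bounds hold for linear programs, although the one for grouping uses many rows per scenario.

The upper bounds use the random sampling method of Clarkson and Shor [2] and the sampling lemma of Gärtner and Welzl [4]; see [5] for random sampling in optimization with few violated constraints. They also use the successive removal of private elements, an idea from the theory of critical hypergraphs [9, 10]. What we add is to apply Helly's theorem inside a hyperplane through each relevant point, which saves one dimension, and to extend this saving from single scenarios to pairs.

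Section 2 reduces both questions to counting problems and collects the basic tools. Sections 3 and 4 prove the upper bounds for subsets and for partitions. Section 5 gives the lower bounds and two corollaries. Section 6 treats groupings that may lose a little in the risk level, and Sect. 7 concludes.

## 2 Basic tools

We write $\kappa=k+1$ and $D=n-1$, and assume $n\ge2$. We abbreviate $R\cup\{i\}$ and $R\setminus\{i\}$ to $R+i$ and $R-i$. Helly's theorem is used in the following form: if finitely many convex sets in a $d$-dimensional affine space have no common point, then some $d+1$ or fewer of them have no common point.

### 2.1 Critical scenarios and critical pairs

A *system* in $\mathbb R^n$ consists of a nonempty compact convex set $C$ and finitely many compact convex sets $X^i\subseteq C$, $i\in\mathcal N$, such that $|V(x)|\ge\kappa$ for every $x\in C$. A point $x\in C$ is *tight* if $|V(x)|=\kappa$. An index, or a pair of indices, is *critical* if it is contained in $V(x)$ for some tight $x$. We will often use the immediate inequality

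$$
|V(x)\setminus V(y)|\le |V(y)\setminus V(x)|\qquad\text{for $x$ tight and } y\in C. \tag{4}
$$

Call an exact partition *irreducible* if merging any two of its groups destroys exactness. Every instance has one: start with the singletons, and merge pairs in any order for as long as exactness can be kept.

**Proposition 1** *If an instance has an irreducible partition with $K\ge2$ groups, then there is a system in $\mathbb R^n$ with $K$ indices in which every pair is critical. If it has an inclusion-minimal exact subset of size $K\ge1$, then there is a system in $\mathbb R^n$ with $K$ indices in which every index is critical.*

*Proof* Regard each group as one scenario, whose set is the intersection of the sets in the group. By exactness, every $x\in S$ with $c^\top x<v^*$ violates at least $\kappa$ groups. By irreducibility, for any two groups some such point violates at most $k$ groups after these two are merged. That point therefore violates exactly $\kappa$ groups, including both of them.

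Choose one such point for each pair, and let $C$ be their convex hull. Every point of $C$ costs less than $v^*$, so intersecting the group sets with $C$ gives the required system. For subsets, replace the merging of two groups by the deletion of one scenario. $\square$

From here to the end of Sect. 4 we work with a fixed system.

### 2.2 Random samples

For $R\subseteq\mathcal N$ let $F(R)=C\cap\bigcap_{i\in R}X^i$. Let $w(R)$ be the lexicographically least point of $F(R)$, with $w(R)=\infty$ if $F(R)$ is empty. We have the standard basis property:

$$
F(R)\ne\emptyset\ \Longrightarrow\ w(R)=w(B)\ \text{ for some }B\subseteq R\text{ with }|B|\le n. \tag{5}
$$

To see this, apply Helly's theorem to the sets $X^i$, $i\in R$, together with the convex set of points of $C$ that strictly precede $w(R)$. Any subfamily with no common point must contain this last set.

Let $x$ be tight and $1\le t\le\kappa$. A *$t$-sample at $x$* is a random set $Q$ that contains each index outside $V(x)$ independently with probability $\theta=\min\{1,\,8(n+1)/t\}$. Note that $x\in F(Q)$. For $I\subseteq V(x)$, put

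$$\Delta(I)=|V(w(Q\cup I))\setminus V(x)|,$$

with $\Delta(I)=0$ if $F(Q\cup I)=\emptyset$. The first assertion below is the sampling lemma of [4].

**Lemma 1** *We have $\mathbb E\,\Delta(I)\le t/8$. If $|I|\ge t$, then $\mathbb P[F(Q\cup I)\neq\emptyset]\le 1/8$.*

*Proof* Call $i\in Q$ extreme in $Q$ if $w((Q-i)\cup I)\ne w(Q\cup I)$. At most $n+1$ indices are extreme. This follows from (5) if $F(Q\cup I)\ne\emptyset$, and from Helly's theorem otherwise.

An index $i\notin V(x)$ is counted by $\Delta(I)$ exactly when $i\notin Q$ and $i$ is extreme in $Q+i$. Summing over $i$ gives $\theta\,\mathbb E\Delta(I)\le(1-\theta)(n+1)$, which implies the first assertion. If $F(Q\cup I)\ne\emptyset$, then (4) gives $\Delta(I)\ge|I|$. Markov's inequality gives the second assertion. $\square$

Let $\mathbf R$ contain each index of $\mathcal N$ independently with probability $1/(2\kappa)$. For tight $x$, it avoids $V(x)$ with probability at least $1/2$. Put

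$$\eta_t=\frac{t}{16(n+1)\kappa}.$$

We say that a set $Q$ *forces* a property of subsets of $\mathcal N$ if there is $T\subseteq Q$ with $|T|\le D$ such that every $R$ with $T\subseteq R\subseteq Q$ has the property.

**Lemma 2** *If a $t$-sample at a tight point $x$ forces a property with probability $q$, then $\mathbf R$ has the property with probability at least $q\,\eta_t^D/2$.*

*Proof* Generate $\mathbf R\setminus V(x)$ by drawing a $t$-sample $Q$ and keeping each of its elements with probability $1/(2\kappa\theta)\in[\eta_t,1]$. Generate $\mathbf R\cap V(x)$ independently. If $Q$ forces the property through $T$, it suffices that all of $T$ is kept and that $\mathbf R\cap V(x)=\emptyset$. $\square$

### 2.3 Private elements

Given sets $E_x$ indexed by a finite set $M$, an element is *private to $x$ in $M$* if it belongs to $E_x$ and to no other $E_y$ with $y\in M$.

**Lemma 3** *If $|E_x|\le m$ for all $x\in M$, then there are sets $M\supseteq M_1\supseteq\dots\supseteq M_m$ such that every $x\in M_t$ has at least $t$ private elements in $M_t$, and*

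$$\Big|\bigcup_{x\in M}E_x\Big|=\sum_{t=1}^m|M_t|.$$

*Proof* Start with $M_0=M$ and $U_1=\bigcup_{x\in M}E_x$. In round $t$, let $M_t\subseteq M_{t-1}$ index an inclusion-minimal cover of $U_t$. Every $x\in M_t$ then has an element of $U_t$ that is private to it in $M_t$. Remove one such element for each $x$ to obtain $U_{t+1}$.

An element removed for $x$ stays private for as long as $x$ remains in the cover. Hence each $x\in M_t$ has $t$ private elements. In particular $M_{m+1}=\emptyset$, so $U_{m+1}=\emptyset$. $\square$

## 3 Upper bound for exact subsets

Whenever a finite set $M$ of tight points is given, we fix a nonzero linear function $h$ that is injective on $M$. The words *above*, *below*, *lowest* and *highest* refer to $h$. The lowest and the highest point of a nonempty subset of $M$ are its *ends*. For $x\in M$, let $H_x=\{y:h(y)=h(x)\}$. This hyperplane has dimension $D$ and contains no other point of $M$.

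**Proposition 2** *Let $1\le t\le\kappa$, and let $M$ be a finite set of tight points. If each $x\in M$ violates at least $t$ indices that no other point of $M$ violates, then $|M|\le5\eta_t^{-D}$.*

*Proof* Fix $x\in M$, let $I$ be its set of private indices, and let $Q$ be a $t$-sample at $x$. By Lemma 1, $F(Q\cup I)=\emptyset$ with probability at least $7/8$. Suppose that this happens.

Apply Helly's theorem in $H_x$ to the sets $X^i\cap H_x$, $i\in Q$, and the single set $F(I)\cap H_x$. The former all contain $x$. Hence there is $T\subseteq Q$ with $|T|\le D$ and $F(T\cup I)\cap H_x=\emptyset$. The convex set $F(T\cup I)$ thus lies on one side of $H_x$. Every point of $M$ other than $x$ belongs to $F(I)$. It follows that $x$ is an end of $M\cap F(R)$ whenever $T\subseteq R\subseteq Q$.

By Lemma 2, each $x\in M$ is an end of $M\cap F(\mathbf R)$ with probability at least $\frac7{16}\eta_t^D$. There are at most two ends, so $|M|\le\frac{32}7\eta_t^{-D}$. $\square$

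**Theorem 1** *A system in $\mathbb R^n$ has $O(k^{n-1})$ critical indices if $n\ge3$, and $O(k\log k)$ if $n=2$. Under assumptions (i)–(iii), the same bounds hold for the size of every inclusion-minimal exact subset.*

*Proof* Choose a tight point for each critical index, and apply Lemma 3 to the sets $V(x)$. By Proposition 2, the number of critical indices is at most

$$\sum_{t=1}^{\kappa}5\eta_t^{-D}=5\big(16(n+1)\kappa\big)^D\sum_{t=1}^{\kappa}t^{-D}.$$

The statement about subsets follows from Proposition 1. $\square$

The next result shows that a much smaller set of indices accounts for all but a few of the violations at every tight point.

**Proposition 3** *Let $n\ge3$, and let $r$ be an integer with $1\le r\le\kappa$. There is a set $W\subseteq\mathcal N$ with $|W|\le10\,r\,\eta_r^{-D}$ such that $|V(x)\setminus W|\le r$ for every tight $x$.*

*Proof* Choose a finite set $M$ of tight points that maximizes $|\bigcup_{x\in M}V(x)|-r|M|$, and let $W=\bigcup_{x\in M}V(x)$. Adding a point does not increase this quantity, so $|V(x)\setminus W|\le r$ for every tight $x$. Removing a point does not increase it either, so each $x\in M$ has at least $r$ private indices.

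By Proposition 2, the sets of Lemma 3 satisfy $|M_t|\le5\eta_{\max\{t,r\}}^{-D}$. As $D\ge2$,

$$|W|\le5\eta_r^{-D}\Big(r+\sum_{t>r}(r/t)^2\Big)\le10\,r\,\eta_r^{-D}.\qquad\square$$

## 4 Upper bound for exact partitions

In Proposition 2, $D$ constraints sufficed to exclude one convex set from a hyperplane. A critical pair leads to two convex sets, and excluding both may take $2D$ constraints. We first give a condition under which $D$ constraints still do what we need. We then show that few pairs fail this condition.

### 4.1 A Helly-type lemma for two sets

**Lemma 4** *Let $Q$ be a finite index set, and let $Y_0$, $Y_i$ $(i\in Q)$, $Z_1$ and $Z_2$ be compact convex sets in $\mathbb R^D$. Write $Y(T)=Y_0\cap\bigcap_{i\in T}Y_i$, and suppose that $Y(Q)$ is nonempty and disjoint from $Z_1\cup Z_2$. Let $\mathcal K_1,\mathcal K_2$ be families of subsets of $Q$, closed under taking supersets, such that*

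*(a) $T\in\mathcal K_j$ whenever $Y(T)\cap Z_j=\emptyset$, for $j=1,2$;*

*(b) $T\in\mathcal K_1\cup\mathcal K_2$ whenever $Y(T)\cap Z_1\cap Z_2=\emptyset$.*

*Then $\mathcal K_1\cap\mathcal K_2$ has a member with at most $D$ elements.*

*Proof* Choose affine functions $g_1,g_2$ such that $g_j>0$ on $Y(Q)$ and $g_j\le0$ on $Z_j$. By compactness there are finitely many closed halfspaces, each containing $Y_0$ or some $Y_i$, whose intersection $P$ is a polytope on which $g_1,g_2>0$. Record for each halfspace one such set. After moving the halfspaces outward by small generic amounts, we may also assume that no $D+1$ of their boundaries have a common point.

For $\lambda\in[0,1]$, let $\Phi_\lambda$ be the face of $P$ that minimizes $f_\lambda=(1-\lambda)g_1+\lambda g_2$. At most $D$ of the halfspaces have $\Phi_\lambda$ in their boundary. They are the only ones active at a relative interior point of $\Phi_\lambda$, so dropping the others leaves the minimum of $f_\lambda$ unchanged. Let $T_\lambda\subseteq Q$ consist of the indices recorded for them. Then $|T_\lambda|\le D$ and $f_\lambda>0$ on $Y(T_\lambda)$.

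Let $O_j=\{\lambda:T_\lambda\in\mathcal K_j\}$. By (a), $0\in O_1$ and $1\in O_2$. Since $f_\lambda\le0$ on $Z_1\cap Z_2$, condition (b) gives $O_1\cup O_2=[0,1]$.

A vertex of $P$ that is not optimal at $\lambda$ is not optimal at any nearby $\lambda'$. Hence $\Phi_{\lambda'}\subseteq\Phi_\lambda$ and $T_{\lambda'}\supseteq T_\lambda$ for such $\lambda'$. Both $O_1$ and $O_2$ are therefore open in $[0,1]$, and by connectedness they intersect. $\square$

### 4.2 Counting private pairs

**Proposition 4** *Let $n\ge3$ and $1\le r\le\kappa$. Let $M$ be a finite set of tight points, and let $L\subseteq\mathcal N$ satisfy $|V(x)\cap L|\le r$ for all $x\in M$. Then $O(r\kappa^D)$ pairs of elements of $L$ are contained in $V(x)$ for exactly one $x\in M$.*

*Proof* We set aside a small class of pairs. We then show that the remaining ones are accounted for, with sufficient probability, by a short list determined by $\mathbf R$.

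(i) *Split pairs.* Call a pair $\{a,b\}\subseteq L$ *split* if there are a set $T\subseteq\mathcal N$ with $|T|\le D-1$, and a halfspace $\Omega$ of the form $\{h<\tau\}$ or $\{h>\tau\}$, such that $M\cap\Omega\cap F(T)$ meets $X^a$ and meets $X^b$, but does not meet $X^a\cap X^b$.

For a split pair, choose points $y\in X^a$ and $y'\in X^b$ of $M\cap\Omega\cap F(T)$. With probability at least $\frac14(2\kappa)^{-(D-1)}$, the set $\mathbf R$ contains $T$ and avoids $V(y)\cup V(y')$. Suppose that it does, and that $\Omega=\{h<\tau\}$. The lowest point of $M\cap F(\mathbf R)$ then lies in $\Omega\cap F(T)$, so it violates one index of the pair, say $a$. The lowest point of $M\cap F(\mathbf R+a)$ exists and is no higher than $y$, so it violates $b$.

For a given $\mathbf R$, at most $r^2$ pairs of $L$ can arise in this way, and at most $r^2$ more from highest points. The number of split pairs is therefore at most $8r^2(2\kappa)^{D-1}=O(r\kappa^D)$.

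(ii) *Reduction to subgraphs of large minimum degree.* For $x\in M$, let $G_x$ be the graph on $V(x)\cap L$ whose edges are the pairs that are not split and are contained in no other $V(x')$, $x'\in M$. Let $U_x^t$ be the vertex set, possibly empty, of the largest subgraph of $G_x$ with minimum degree at least $t$.

Delete vertices of minimum degree from $G_x$ one at a time. A vertex that has degree $t$ when it is deleted belongs to $U_x^1,\dots,U_x^t$. Hence $G_x$ has at most $\sum_{t\ge1}|U_x^t|$ edges. Since $D\ge2$, it suffices to prove

$$
\sum_{x\in M}|U_x^t|\le24\,r\,\eta_t^{-D}\qquad(1\le t<r). \tag{6}
$$

Fix $t$ and write $U_x=U_x^t$. Suppose that $U_x\ne\emptyset$ and that $x'$ is another point of $M$. Either $x'$ violates no vertex of $U_x$, or it violates one and hence none of its neighbors. In both cases

$$
|V(x)\setminus V(x')|\ge t. \tag{7}
$$

Say that $y\in C$ is *near* $x$ if $|V(y)\setminus V(x)|<t/2$. If $y$ were near both $x$ and $x'$, then (4) would give

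$$|V(x)\setminus V(x')|\le|V(x)\setminus V(y)|+|V(y)\setminus V(x')|<t,$$

contrary to (7). Thus each $y$ is near at most one $x$ with $U_x\ne\emptyset$.

(iii) *A short list.* We say that $R\subseteq\mathcal N$ *lists* a couple $(x,b)$, where $x\in M$ and $b\in U_x$, if at least one of the following holds:

- (L1) $F(R+b)\ne\emptyset$ and $w(R+b)$ is near $x$;
- (L2) $b$ is violated by an end of $M\cap F(R)$, and $x$ is an end of $(M\cap F(R))\setminus X^b$.

At most $4r$ couples satisfy (L2). Among the couples that satisfy (L1), choose $(x,b)$ with $y=w(R+b)$ lexicographically least, and let $(x',b')$ be any of them. If $b'\notin V(y)$, then $y\in F(R+b')$, and the choice of $y$ gives $w(R+b')=y$. In that case $x'=x$, and so $b'\in V(x)$. Hence $b'$ always lies in $L\cap(V(x)\cup V(y))$, which has fewer than $r+t/2\le2r$ elements. Moreover $b'$ determines $x'$. Thus every $R$ lists at most $6r$ couples.

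(iv) *The probability of being listed.* Fix $x$ with $U_x\ne\emptyset$, so that $|U_x|>t$. Choose $b$ uniformly from $U_x$, and let $I$ be its set of neighbors in $G_x$. Let $Q$ be an independent $t$-sample at $x$. Consider the events

- (E1) $F(Q\cup I)=\emptyset$;
- (E2) $w(Q)$ violates $b$;
- (E3) $F(Q+b)=\emptyset$, or $w(Q+b)$ is near $x$.

By Lemma 1, (E1) fails with probability at most $1/8$. By (4) and Lemma 1, (E2) fails with probability at most $\mathbb E\Delta(\emptyset)/|U_x|\le1/8$. If (E3) fails then $\Delta(\{b\})\ge t/2$, which has probability at most $1/4$. So all three events hold with probability at least $1/2$. We claim that $Q$ then forces the property of listing $(x,b)$.

*Case 1: $F(Q+b)\ne\emptyset$.* By (5), $w(Q+b)=w(B)$ for some $B\subseteq Q+b$ with $|B|\le n$. If $B\subseteq Q$, then $w(Q)=w(Q+b)$, contrary to (E2). So $b\in B$, and $T=B-b$ has at most $D$ elements. For $T\subseteq R\subseteq Q$ we have $w(R+b)=w(Q+b)$, and (E3) gives (L1).

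*Case 2: $F(Q+b)=\emptyset$.* We apply Lemma 4 in $H_x$, with

$$Y_0=C\cap H_x,\qquad Y_i=X^i\cap H_x,\qquad Z_1=X^b\cap H_x,\qquad Z_2=F(I)\cap H_x.$$

The set $Y(Q)$ contains $x$ and, by (E1) and the case assumption, misses $Z_1\cup Z_2$. Call a set *one-sided* if it has no point above $H_x$ or no point below $H_x$. Let

$$
\begin{aligned}
\mathcal K_1&=\{T\subseteq Q:\ M\cap F(T+b)\text{ is one-sided}\},\\
\mathcal K_2&=\{T\subseteq Q:\ M\cap F(T\cup I)\text{ is one-sided}\}.
\end{aligned}
$$

These families are closed under supersets, and condition (a) of Lemma 4 holds by convexity.

Suppose that condition (b) fails for some $T$. Then $T\notin\mathcal K_1\cup\mathcal K_2$, and Helly's theorem gives $B\subseteq(T\cup I)+b$ with $|B|\le D+1$ and $F(B)\cap H_x=\emptyset$. Since $T\notin\mathcal K_2$, the set $F(T\cup I)$ meets $H_x$, so $b\in B$. The convex set $F(B)$ misses one of the two open halfspaces bounded by $H_x$, which we call $\Omega$. Choose an inclusion-minimal $I'\subseteq B\cap I$ with

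$$M\cap\Omega\cap F\big((B\cap T)\cup I'\big)\cap X^b=\emptyset .$$

Since $T\notin\mathcal K_1$, the set $I'$ is nonempty. Take $a\in I'$ and put $T'=(B\cap T)\cup(I'-a)$, so that $|T'|\le D-1$. The set $M\cap\Omega\cap F(T')$ meets $X^b$ by the minimality of $I'$. It meets $X^a$ because $T\notin\mathcal K_2$. It does not meet $X^a\cap X^b$. So $\{a,b\}$ is split, which is impossible for an edge of $G_x$. This proves (b).

Lemma 4 now gives $T\in\mathcal K_1\cap\mathcal K_2$ with $|T|\le D$. Let $T\subseteq R\subseteq Q$. The point $x$ lies in $M\cap F(R)$ and violates $b$. As $T\in\mathcal K_1$, all points of $M\cap F(R)$ on one side of $H_x$ violate $b$. Hence an end of $M\cap F(R)$, possibly $x$ itself, violates $b$. By the definition of $G_x$, every point of $M\setminus X^b$ other than $x$ lies in $F(I)$. As $T\in\mathcal K_2$, it follows that $x$ is an end of $(M\cap F(R))\setminus X^b$. This is (L2), and the claim is proved.

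Finally, apply Lemma 2 to each couple and sum. The expected number of couples listed by $\mathbf R$ is at least $\frac14\eta_t^D\sum_x|U_x|$. By (iii) it is at most $6r$, which proves (6). $\square$

### 4.3 The number of groups

**Theorem 2** *Under assumptions (i)–(iii), every irreducible partition has $O(k^{\gamma_n}\sqrt{\log k})$ groups if $n\ge3$, and $O(k\log k)$ groups if $n=2$.*

*Proof* By Proposition 1, it suffices to bound the size of a system with at least two indices in which every pair is critical. Every index is then critical too, so Theorem 1 settles the case $n=2$.

Let $n\ge3$ and $r=\lceil\kappa^{D/(2D-1)}\rceil$. Take $W$ from Proposition 3, and put $L=\mathcal N\setminus W$. Since $\gamma_n=D^2/(2D-1)$,

$$|W|=O(r^{1-D}\kappa^D)=O(\kappa^{\gamma_n}).$$

For each pair in $L$, choose a tight point that violates both of its indices. Apply Lemma 3 to these points, with $E_x$ the set of pairs in $V(x)\cap L$ and $m=r^2$. Proposition 4 gives $t|M_t|=O(r\kappa^D)$ for every $t$. Therefore

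$$\binom{|L|}2=\sum_{t=1}^{r^2}|M_t|=O(r\kappa^D\log\kappa)=O(\kappa^{2\gamma_n}\log\kappa).$$

Adding the bounds on $|W|$ and $|L|$ completes the proof. $\square$

*Remark 1* By (5), applied with the cost as the leading coordinate, problem (2) has an optimal solution among $O(N^n)$ points that do not depend on $\mathcal P$. For fixed $n$ and rational polytopes, an irreducible partition can therefore be found in polynomial time by successive merging. This procedure solves (1) along the way. Theorem 2 bounds the size of a model that certifies $v^*$; it does not give a faster way to compute $v^*$.

## 5 Strength of the bounds

The proof of Theorem 2 balances about $r(k/r)^D$ scenarios that are violated $r$ at a time against about $rk^D$ pairs among the other scenarios. We now construct instances in which the same scenarios account for both counts.

### 5.1 A polytope with two scales

Fix integers $\sigma\ge1$ and $r\ge0$, and a small $\delta>0$. Write $|\alpha|$ for the sum of the entries of $\alpha\in\mathbb Z_+^n$. Let $S$ be the convex hull of the points

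$$
x(\alpha,\beta)=\big((\alpha_l+\delta\beta_l)^2\big)_{l=1}^n,\qquad \alpha,\beta\in\mathbb Z_+^n,\quad|\alpha|=\sigma,\quad|\beta|=r.
$$

The points with a given $\alpha$ form a *cluster*. There are $\binom{\sigma+D}{D}$ clusters, each with $\binom{r+D}D$ points. The *threshold scenarios* are the sets

$$
\{x\in S:\ x_l\le(a+\delta e)^2\},\qquad l=1,\dots,n,\quad a=0,\dots,\sigma,\quad e=0,\dots,2r.
$$

Put $\kappa_0=(2r+1)(\sigma+1)$.

**Lemma 5** *If $\delta$ is small enough, then each $x(\alpha,\beta)$ is a vertex of $S$ and violates exactly $\kappa_0-r-1$ threshold scenarios. Every other point of $S$ satisfies one of the following:*

*(a) it violates at least $\kappa_0$ threshold scenarios;*

*(b) it violates at least $\kappa_0-r$ of them and, for some cluster, lies outside the convex hull of the vertices not in that cluster.*

*Proof* Assume $2rn\delta<1$. The function $\varphi(x)=\sum_l\sqrt{x_l}$ is strictly concave on $\mathbb R^n_+$ and equals $\sigma+\delta r$ at each $x(\alpha,\beta)$. Hence these points are vertices of $S$, and $\varphi>\sigma+\delta r$ at all other points of $S$.

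Given $x\in S$, round each $\sqrt{x_l}$ up to the nearest number $a_l+\delta e_l$ with integers $0\le a_l\le\sigma$ and $0\le e_l\le2r$. Then $x$ violates exactly $(2r+1)|a|+|e|$ threshold scenarios. At a vertex this number is $\kappa_0-r-1$.

At any other point, $|a|+\delta|e|>\sigma+\delta r$, and so $|a|\ge\sigma$. If $|a|\ge\sigma+1$, then (a) holds. If $|a|=\sigma$, then $|e|\ge r+1$, which gives the count in (b). In this case $\sqrt{x_l}\le a_l+2r\delta$ for all $l$, and $\varphi(x)\ge\sigma$. Hence $|\sqrt{x_l}-a_l|\le2rn\delta$ for all $l$.

As $\delta\to0$, such points converge uniformly to $(a_l^2)_l$. The convex hull of the clusters other than $a$ converges to the convex hull of the points $(\alpha_l^2)_l$ with $|\alpha|=\sigma$ and $\alpha\ne a$. By the strict concavity of $\varphi$, this limit does not contain $(a_l^2)_l$. So (b) holds for small $\delta$. $\square$

### 5.2 Lower bounds

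**Theorem 3** *For $n\ge2$ and $k\ge1$, both $\operatorname{sub}(n,k)$ and $\operatorname{grp}(n,k)$ are at least $k+1$, and*

$$\operatorname{sub}(n,k)\ge\binom{k+n-1}{n-1}-1.$$

*For $n\ge3$, we have $\operatorname{grp}(n,k)=\Omega(k^{\gamma_n})$. These bounds hold for instances in which $S$ and all $X^i$ are polytopes.*

*Proof* Both constructions start from $S$ and its threshold scenarios. We choose a vertex $x^\circ$ and a cost vector $c$ whose unique maximizer over $S$ is $x^\circ$. We then add scenarios so that $x^\circ$ is the only point with at most $k$ violations, and set $\epsilon=k/N$. Thus $v^*=c^\top x^\circ$, and all other vertices cost less than $v^*$.

(i) Take $r=0$ and $\sigma=k$. By Lemma 5, the vertices violate $k$ threshold scenarios, and all other points violate at least $k+1$. For each vertex other than $x^\circ$, add a scenario given by one inequality that cuts off this vertex and no other. An exact subset must contain all $\binom{k+D}D-1$ added scenarios. Also, a model with at most $k$ scenarios or groups excludes no point of $S$, so it is not exact.

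(ii) Let $n\ge3$ and let $k$ be large. Put

$$
r=\big\lceil k^{D/(2D-1)}\big\rceil,\qquad \sigma=\Big\lfloor\frac{k+1}{2r+1}\Big\rfloor-1,\qquad
g=\min\bigg\{\binom{\sigma+D}D,\ \Big\lfloor\frac1r\binom{r+D}D\Big\rfloor\bigg\}.
$$

Both terms of the minimum have order $r^{D-1}$. Hence $g\ge2$ and $gr=\Omega(k^{\gamma_n})$.

Create $gr$ *special* indices, divided into $g$ blocks of size $r$. Assign a block to each cluster so that every block is used, and mark each vertex with the $r$ indices of the block of its cluster. Then mark each vertex other than $x^\circ$ with one more special index from outside that block. Each cluster has at least $gr$ vertices, so this can be done in such a way that all $(g-1)r$ outside indices occur in every cluster. Consequently, any two special indices mark a common vertex other than $x^\circ$.

For a special index $i$, let $X^i$ be the convex hull of the vertices not marked with $i$. Add also $k+1-\kappa_0\ge0$ scenarios with the set $\{x^\circ\}$.

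A vertex violates exactly those special scenarios that mark it. A point in case (b) of Lemma 5 violates all $r$ scenarios in the block of the cluster concerned. It follows that $x^\circ$ has $\kappa_0-1\le k$ violations, that every other point has at least $k+1$, and that every other vertex has exactly $k+1$.

If two special indices lie in the same group, then a vertex other than $x^\circ$ that is marked with both is feasible in (2). Hence every exact partition has at least $gr$ groups. $\square$

Theorems 1–3 together prove (3).

### 5.3 Two consequences

In many models some decision satisfies all scenarios at once. This lowers the relevant dimension by exactly one.

**Corollary 1** *Let $n\ge4$, and consider only the instances satisfying (i)–(iii) for which $\bigcap_iX^i\ne\emptyset$. Then (3) holds with $n$ replaced by $n-1$ in the exponents.*

*Proof* Let $\bar x$ be a common point of the sets $X^i$, so that $c^\top\bar x\ge v^*$. Let $v'<v^*$ be the largest cost among the points chosen in the proof of Proposition 1. Move each of these points toward $\bar x$ until its cost is $v'$. By convexity it acquires no new violation. It loses none either, because it must still have at least $\kappa$. The resulting system lies in a hyperplane, and the proofs of Theorems 1 and 2 apply in dimension $n-1$.

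For the lower bounds, take an instance from Theorem 3 in $\mathbb R^{n-1}$, and let $S'$ be the convex hull of its vertices other than $x^\circ$. Embed $S'$ in the hyperplane $x_n=0$ of $\mathbb R^n$. Replace $S'$ and each $X^i\cap S'$ by its convex hull with the apex $(0,\dots,0,1)$, and minimize $x_n$. The apex satisfies all scenarios. Every other point has the same violations as its projection from the apex onto $S'$. Thus $v^*=1$, and the arguments of Theorem 3 apply to the vertices of $S'$. $\square$

Theorem 1 also gives the optimal order in the theorem of Montejano and Oliveros [6].

**Corollary 2** *For each $n\ge3$ there is a constant $C_n$ with the following property. Let $k\ge1$, and let $\mathcal F$ be a finite family of convex sets in $\mathbb R^n$. If every subfamily of at most $C_nk^{n-1}$ sets has a point in all but at most $k$ of its members, then so does $\mathcal F$. The order $k^{n-1}$ cannot be improved.*

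*Proof* Suppose that $\mathcal F$ has no such point, and take a minimal subfamily that has none. For each of its members, choose a point that misses this member and exactly $k$ others. Let $C$ be the convex hull of the chosen points, and replace each member by the convex hull of the chosen points that it contains. This removes no violation, and it adds none at a chosen point. We obtain a system in which every index is critical, and Theorem 1 bounds its size.

For the last assertion, use construction (i) of Theorem 3, with one more scenario that cuts off the vertex $x^\circ$. Every point of $\mathbb R^n$ now misses at least $k+1$ sets. This fails as soon as any one of the $\binom{k+D}D$ added sets is removed. $\square$

## 6 Groupings with slack in the risk level

The instances of Sect. 5 exploit the fact that exactness permits no loss at all. A standard sampling argument shows that a logarithmic loss in the number of violations already makes the number of groups at most quadratic in $k$.

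**Proposition 5** *Assume (i)–(iii), and let $s$ be an integer with $2+n\log_2(2k)\le s\le k$. Let $v^*_{k+s}$ be the optimal value when $k+s$ violations are permitted. Assign the scenarios independently and uniformly to $K=\lceil22k^2/s\rceil$ groups. With probability at least $1/2$, the resulting partition satisfies $v^G(\mathcal P)\ge v^*_{k+s}$.*

*Proof* We may assume that $c\ne0$ and, after a linear change of coordinates, that $c^\top x=x_1$. Define $w(R)$ as in Sect. 2.2, with $S$ in place of $C$, and call its finite values *candidates*. If $x$ is feasible in (2), then the candidate $w(\mathcal N\setminus V(x))$ is feasible and costs no more. So it suffices to exclude the candidates that cost less than $v^*_{k+s}$.

Let $R$ contain each index independently with probability $1/(2m)$. By (5), a given candidate with $m\ge1$ violations equals $w(R)$ with probability at least $\frac12(2m)^{-n}$. Hence there are at most $2(2m)^n$ such candidates.

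A candidate that costs less than $v^*_{k+s}$ has $k+j$ violations for some $j>s$. Assign these scenarios one at a time. If they meet at most $k$ groups, then at least $j$ of them fall into one of at most $k$ groups already used. This has probability at most

$$\binom{k+j}j\Big(\frac kK\Big)^j\le\Big(\frac{2ek^2}{sK}\Big)^j\le4^{-j}.$$

The hypothesis implies $n\le k/2$, so $(k+j)^n\le k^n2^j$. The total probability of failure is at most

$$\sum_{j>s}2(2k)^n2^{-j}=2(2k)^n2^{-s}\le\tfrac12.\qquad\square$$

## 7 Conclusion

For convex CCSPs with equiprobable scenarios in a fixed dimension $n\ge3$, the worst-case size of an exact model has exponent $n-1$ in $k$ under deletion, and exponent $(n-1)^2/(2n-3)$ under grouping. Any maximal sequence of merges that preserve exactness meets the upper bound for grouping.

A factor $\sqrt{\log k}$ remains between our bounds on $\operatorname{grp}(n,k)$, and a factor $\log k$ remains for both quantities when $n=2$. Since the lower bound for grouping uses many rows per scenario, the exponent may be smaller when the number of rows is fixed. Our results do not cover unequal probabilities or integer variables, both of which the grouping model of [1] allows.
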